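\documentclass[envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\B}{\mathsf{B}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\LA}{\mathsf{LookAhead}}
\newcommand{\lp}{\operatorname{lp}}

\title{How Shallow Can Work-Efficient Local~Branching~Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  A search tree algorithm with constant branching number $\xi>1$ calls its branching rule $O(\xi^k)$ times, and the obvious parallelization arranges these calls in about $k$ rounds. Bannach, Skambath, and Tantau reduced this to $O(\log k)$ rounds for local rules that can always branch on many disjoint structures at once. We ask what is possible without this hypothesis. We show that the search tree of \emph{every} local rule on $n$ elements can be explored with $O(\xi^k)$ calls in $O(\log n\cdot\log(1+k/\log n))$ rounds. Interleaving with a polynomial kernel gives $O(\log^2k)$ rounds, and a kernel with linearly many elements gives $O(\log k)$. For algorithms that use the rule as a black box, even randomized ones, the first bound is optimal once $n/k$ exceeds a constant. In this model we determine the whole trade-off between rounds and calls up to constant factors. If $n/k\to\infty$ and $\log n=k^{o(1)}$, we also find the leading constant: asymptotically, $\ln k\cdot\log_\xi(n/\sqrt k)$ rounds are necessary and sufficient for $O(\xi^k)$ calls. As applications, we list important cuts and solve odd cycle transversal in polylogarithmic time with work $4^kn^{O(1)}$.
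\end{abstract}

\section{Introduction}

Many fixed-parameter algorithms build a solution of size at most $k$ piece by piece. A \emph{local branching rule} inspects the current partial solution and proposes a few ways of enlarging it, one of which must be right. The resulting search tree has $O(\xi^k)$ nodes, where $\xi$ is the branching number of the rule, and depth up to~$k$. Its branches are independent, but a node is only produced after the rule has been applied to its parent. It therefore seems that $k$ rounds of calls are needed, however many processors we have.

Bannach, Skambath, and Tantau~\cite{BST19} showed that some rules do better. Suppose that, whenever $j$ elements remain to be chosen, we can find $\varepsilon j$ disjoint structures to branch on. Branching on all of them together yields a \emph{shallow search tree} of depth $O(\log k)$ and does not increase the size bound. For vertex cover the structures are the edges of a matching. Many rules, however, offer no such packing. A formula may have only one violated clause at a time, and the next one may depend on how we repair it. This raises the question studied here:
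\begin{quote}
  \emph{How many rounds does an arbitrary local branching rule need if the number of calls must stay $O(\xi^k)$?}
\end{quote}
Table~\ref{tab} shows the answer. The number of rounds is always $O(\log n\log k)$, and kernels, which are normally used to save work, reduce it further.

\begin{table}[t]
  \caption{Rounds needed with $O(\xi^k)$ calls to a local rule on $n$ elements; $j$ is the remaining budget. The \emph{scope} is the number of elements that are still candidates, which is our black-box model of a kernel. The lower bounds in the last four lines concern black-box algorithms and assume that $n/k$ or the constant $a$ is large enough. The sign $\sim$ means that the bounds match within $1\pm\eta$ for each fixed $\eta>0$.}
  \label{tab}
  \centering
  \begin{tabular}{l@{\qquad}l@{\qquad}l}
    \toprule
    Setting & Rounds & Reference\\\midrule
    any rule & $O(k)$ & \cite{BST19}\\
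    $\varepsilon j$ disjoint structures & $O(\log k)$ & \cite{BST19}\\\midrule
    any rule & $\Theta(\log n\cdot\log(1+k/\log n))$ & Thms.~\ref{thm-upper}, \ref{thm-lower}\\
    any rule, $\omega(k)\le n\le 2^{k^{o(1)}}$ & $\sim\ln k\cdot\log_\xi(n/\sqrt k)$ & Thm.~\ref{thm-sharp}\\
    scope $aj^c$ with $c>1$ & $\sim\frac{c-1}{2}\ln k\cdot\log_\xi k$ & Thm.~\ref{thm-sharp}\\
    scope $aj$ & $\Theta(\log k)$ & Thms.~\ref{thm-upper}, \ref{thm-lower}\\
    \bottomrule
  \end{tabular}
\end{table}

\paragraph*{Our Contributions.}
The new lines of the table come from one formula. Suppose that $s(j)$ candidate elements remain at budget~$j$, where $s$ is nondecreasing, grows at most polynomially, and exceeds a suitable constant multiple of~$j$. (Without a kernel we have $s(j)=n$.) If $O(\xi^{k+x})$ calls are allowed, then the optimal number of rounds of a black-box algorithm is $\Theta(1+R)$, where
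\begin{equation}\label{eq-R}
  R=\sum_{j=1}^k\frac{\ell_j}{j+x+\ell_j}
  \qquad\text{and}\qquad \ell_j=\log_\xi\frac{s(j)}{j}.
\end{equation}
The upper bound is deterministic. The lower bound holds for randomized algorithms and for the branching number of every branching vector. It holds even if the algorithm only has to decide whether a solution exists and may call the rule on sets outside the search tree.

The upper bound is not confined to counting calls. We implement it on a \textsc{pram} with a constant-factor overhead in work and an additive logarithmic overhead in time per round. Thus every local rule that runs in polylogarithmic time and polynomial work yields a polylogarithmic-time algorithm whose work is $O(\xi^k)$ times that of the rule. As in~\cite{BST19}, our yardstick is the worst-case bound $\xi^k$, not the size of the tree on a particular input.

\paragraph*{Related Work.}
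The closest result is Theorem~3.5 of~\cite{BST19}, described above. We know of no later result that removes its packing hypothesis or bounds the number of rounds from below. Other work on parallel parameterized algorithms has studied kernels~\cite{BT18,BST20} and specific problems, including vertex cover above a matching~\cite{BST22}. General schemes for parallel backtracking~\cite{KZ93,PPSV13} explore a tree of size $N$ and height $h$ on $p$ processors in time close to $N/p+h$. The term $h$ is unavoidable there, since a node can only be reached through its parent. With a local rule we can name a node before we have seen its parent.

We combine several familiar ideas. Tabulating all possible futures is a classical way of speeding up a computation~\cite{DT85}, and guessing part of a solution before branching underlies monotone local search~\cite{FGLS19}. Matching the step size to the spare processors goes back at least to Valiant~\cite{Val75}. The observation that work near the root of a search tree is almost free is the basis of interleaving~\cite{NR00,BST19}. Hidden chains are the usual source of round lower bounds~\cite{KUW88,MMV13,BL21}. In our setting the algorithm can afford to jump far along any single chain, so we must show that it cannot do so in most of the tree at once.

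\paragraph*{Organization of This Paper.}
After the preliminaries, Section~\ref{sec-upper} presents the algorithm, Section~\ref{sec-lower} the lower bounds, and Section~\ref{sec-apps} the applications.

\section{Preliminaries}

\paragraph*{Rules.}
An instance has a finite ground set $V$ and a parameter $k\ge1$. A \emph{rule} $\B$ maps each $P\subseteq V$ with $|P|\le k$ either to ``yes'' or to a family of nonempty subsets of $V\setminus P$, the \emph{branches}. The empty family means ``no.'' The \emph{budget} of $P$ is $k-|P|$. The \emph{search tree} has root $\emptyset$, and the children of $P$ are the sets $P\cup X$ with $X\in\B(P)$ and $|P\cup X|\le k$. Different nodes may carry the same set.

Given a family of \emph{solutions}, each of size at most $k$, the rule is \emph{sound} if it says ``yes'' only on subsets of solutions and if, on every other answer, each solution $Y\supseteq P$ contains a branch. A solution then exists if, and only if, the tree has a yes-leaf. Sound rules are the local branching rules of~\cite{BST19} with one branch structure selected for each~$P$.

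Throughout, $\xi>1$ is a constant. A \emph{$\xi$-rule} satisfies $\sum_{X\in\B(P)}\xi^{-|X|}\le1$ whenever it returns a family. The \emph{branching number} of a vector $d=(d_1,\dots,d_m)$ of positive integers is the solution $\xi_d$ of $\sum_l\xi_d^{-d_l}=1$. A rule all of whose vectors of branch sizes have branching number at most $\xi$ is thus a $\xi$-rule. We need the following form of Kraft's inequality.

\begin{lemma}\label{lem-kraft}
  Every antichain $\mathcal A$ in the search tree of a $\xi$-rule satisfies $\sum_{P\in\mathcal A}\xi^{-|P|}\le1$. In particular, at most $\xi^{k-j}$ nodes have budget~$j$.
\end{lemma}
\begin{proof}
  Descend from the root, taking branch $X$ with probability $\xi^{-|X|}$ and stopping with the remaining probability. A node $P$ is visited with probability $\xi^{-|P|}$, and at most one node of $\mathcal A$ is visited. \qed
\end{proof}

\paragraph*{Scopes and Rounds.}
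A rule has \emph{scope} $s$ if each node $P$ of budget $j\ge1$ comes with a set $U(P)$ of at most $s(j)$ elements such that all descendants of $P$ are subsets of $P\cup U(P)$. Every rule has scope $s\equiv|V|$. We call $s\colon\{1,\dots,k\}\to\mathbb R$ \emph{regular} if $s$ is nondecreasing, $s(j)/j^c$ is nonincreasing for a constant $c\ge1$, and $s(j)\ge\xi j$. For upper bounds we may always enlarge~$s$.

A \emph{black-box algorithm} knows $V$, $k$, $\xi$, $s$, and the map $U$, but learns about $\B$ only by calling it. In each \emph{round} it submits a collection of sets and then receives all answers.

For a regular $s$ and a \emph{slack} $x\ge0$, define $\ell_j\ge1$ and $R$ by~\eqref{eq-R}, and let
\[
  \sigma_j=1+(j+x)/\ell_j .
\]
This will be, roughly, the progress that one round can make at budget~$j$. The \emph{mass} of a set $J$ of budgets is $\sum_{j\in J}1/\sigma_j$, so $R$ is the total mass. Regularity gives
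\begin{equation}\label{eq-slow}
  |\ell_i-\ell_j|\le c\log_\xi(j/i)\ \text{ for } i\le j,
  \quad\text{hence}\quad \sigma_i=\Theta(\sigma_j)\ \text{ for } j/2\le i\le j.
\end{equation}

\begin{lemma}\label{lem-R}
  Let $s$ be regular and $k\ge2$.
  \begin{enumerate}
  \item If $s\equiv n$ and $x=0$, then $R=\Theta(\log n\cdot\log(1+k/\log n))$.
  \item If $s\equiv n\ge k^2$, then $R=\Theta(\log n\cdot\log(1+k/(x+\log n)))$.
  \item If $s(j)=aj^c$ for a constant $a$ and $x=0$, then $R=\Theta(\log k)$ for $c=1$ and $R=\Theta(\log^2k)$ for $c>1$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  For $s\equiv n$ put $L=\log_\xi n$. The $j$th term of $R$ is at most $L/(j+x+L)$, and it is at least half of this for $j\le\sqrt n$. Summing proves the second claim, and the first one for $k\le\sqrt n$. For $k>\sqrt n$ and $x=0$, the terms with $j\le\sqrt n$ already contribute $\Omega(\log^2n)$, which matches the upper bound. In the third claim the $j$th term is $\Theta(\ell_j/j)$ with $\ell_j=\log_\xi a+(c-1)\log_\xi j$. \qed
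\end{proof}

\paragraph*{Machines.}
Time and work refer to a \textsc{crcw-pram} whose words can hold a processor number, that is, $O(k+\log n)$ bits. Exact prefix sums over $\xi^k$ items would be too slow for us, so we allocate processors by approximate prefix sums.

\begin{fact}[\cite{GZ95}]\label{fact-alloc}
  Given $N$ requests $p_1,\dots,p_N\in\mathbb N$ with sum $S$, a \textsc{crcw-pram} can deterministically assign $p_i$ consecutive processors to the $i$th request, for all $i$, in time $O(\log\log(N+S))$ and work $O(N+S)$.
\end{fact}

\section{Shallow Search Trees for All Local Rules}\label{sec-upper}

\subsection{Looking Ahead}

Consider a rule that always offers two single elements. Its tree has at most $2^{k-j}$ nodes of budget $j$, so each of them may spend $2^{j/2}$ calls without affecting the total. That is enough to call the rule on \emph{every} way of adding $j/(2\log_2 n)$ further elements. Almost all of these sets are useless, but among them are all nearby descendants. One round thus shrinks the budget by a factor of $1-\Omega(1/\log n)$.

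In general, fix a constant $\gamma\in(0,1)$. Let $t_j$ be the largest $t\in\{1,\dots,j\}$ with
\begin{equation}\label{eq-t}
  t\,\lceil\log_2(4s(j)/t)\rceil\le(1-\gamma)(j+x)\log_2\xi,
\end{equation}
and let $t_j=0$ if there is none. For a node $P$ of budget $j$, the procedure $\LA(P)$ does the following.
\begin{enumerate}
\item In one round, call $\B(P\cup Z)$ for all $Z\subseteq U(P)\setminus P$ with $|Z|\le t_j$.
\item From the answers, determine all nodes $P'$ in the subtree of $P$ with $|P'\setminus P|\le t_j$, and report the yes-leaves among them.
\item In parallel, run $\LA(P'')$ for all children $P''$ of these nodes that have $|P''\setminus P|>t_j$.
\end{enumerate}
We start at the root. The nodes on which the procedure is run are the \emph{checkpoints}.

\begin{lemma}\label{lem-stride}
  There is a constant $\kappa=\kappa(\gamma,\xi)\ge0$ such that $t_j<j$ implies
  $t_j+1>(1-\gamma)^2(j+x)/(\ell_j+\kappa)$. In particular, $t_j<j$ implies $t_j+1=\Omega(\sigma_j)$.
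\end{lemma}
\begin{proof}
  The number $u=t_j+1\le j$ violates~\eqref{eq-t}, so
  $u\,(\ell_j+\log_\xi(8j/u))>(1-\gamma)(j+x)$.
  Choose $\kappa$ with $\log_\xi(8w)\le\gamma(1-\gamma)w+\kappa$ for all $w\ge1$, and apply this to $w=j/u$. The second claim follows from $u\ge1$ and $\ell_j\ge1$. \qed
\end{proof}

\begin{theorem}\label{thm-upper}
  For every $\xi$-rule with regular scope $s$ and every $x\ge0$, $\LA$ finds all yes-leaves with $O(\xi^{k+x})$ calls in $O(1+R)$ rounds.
\end{theorem}
\begin{proof}
  By the definition of the scope, step~1 includes all nodes needed in step~2, so the whole tree is explored. For $t=t_j\ge1$ a checkpoint of budget $j$ makes at most $(es(j)/t)^t\le\xi^{(1-\gamma)(j+x)}$ calls, and the last bound also holds for $t_j=0$. By Lemma~\ref{lem-kraft} the total is at most
  \[
    \sum_{j=0}^k\xi^{k-j}\,\xi^{(1-\gamma)(j+x)}\le\frac{\xi^{k+x}}{1-\xi^{-\gamma}} .
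  \]

  The number of rounds is the largest number of checkpoints on a path. Consider one that is not the last on its path, and let $j$ be its budget. Then $t_j<j$, and the next checkpoint has budget less than $j-t_j$. The intervals $\{j-t_j,\dots,j\}$ that arise along a path are therefore disjoint subsets of $\{1,\dots,k\}$. At least half of each interval lies above $j/2$, so it has mass $\Omega(1)$ by~\eqref{eq-slow} and Lemma~\ref{lem-stride}. Hence there are $O(R)$ of them. \qed
\end{proof}

Very few calls are wasted. For $s\equiv n$ and $x=0$ we have $t_j=0$ unless $\xi^{(1-\gamma)j}\ge n$. Restricting the above sum to such $j$ shows that only $O(\xi^k/n^{\gamma/(1-\gamma)})$ calls are made beyond those of the sequential traversal.

\subsection{From Rounds to Parallel Time}

Step~2 looks sequential, but it is only a reachability problem in a table that is small compared with $\xi^j$. In the following, $n$ is the input length, $k=O(n)$, the ground set is an initial segment of the integers of size $n^{O(1)}$, and sets are stored as lists.

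\begin{theorem}\label{thm-pram}
  Let $\B$ be a $\xi$-rule that is computable in time $T_\B(n)$ with polynomial work $W_\B(n)\ge n$. Then the sets at the yes-leaves of its search tree can be listed with work $O(\xi^k\,W_\B(n))$ in time
  \[
    O\bigl(\log n\cdot\log(1+k/\log n)\cdot(T_\B(n)+\log n)\bigr).
  \]
\end{theorem}
\begin{proof}
  Let $x=0$ and let $s$ be a constant function whose value is an integer in $n^{O(1)}$ and at least $\max(|V|,\xi k)$. Choose $\gamma\ge3/4$ such that $(1-\gamma)\log_2\xi$ is rational, so that the $t_j$ are easily tabulated. By Theorem~\ref{thm-upper} and Lemma~\ref{lem-R}, it suffices to implement each round in time $O(T_\B(n)+\log n)$ and to bound the work.

  Consider a checkpoint $P$ of budget $j$ with $t=t_j\ge1$. (For $t_j=0$ there is only one call to make.) We use the Elias--Fano code for sets $Z$ of size at most~$t$. Split the ground set into $t$ blocks of size at most $2^{\lceil\log_2(s(j)/t)\rceil}$. Record in unary how many elements of $Z$ lie in each block, then record their offsets within the blocks, and pad both parts with zeros. The code has $2t+t\lceil\log_2(s(j)/t)\rceil$ bits, which is the left side of~\eqref{eq-t}. So there are $M\le\xi^{j/4}$ bit strings of this length. By sorting and prefix sums, we can encode, decode, and test validity in time $O(\log(j+1))$ with work $j^{O(1)}$.

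  For each valid code of a set $Z$ disjoint from $P$, run $\B(P\cup Z)$. For each returned branch $X$ with $|Z\cup X|\le t$, enter an arc from $Z$ to $Z\cup X$ in an $M\times M$ Boolean matrix with ones on the diagonal. Paths have length at most $t$, so $\lceil\log_2t\rceil$ squarings reveal the sets reachable from~$\emptyset$. Each squaring takes constant time and work $O(M^3)$. This completes step~2, except that nodes with equal sets are merged. Merging is harmless, since such nodes have equal subtrees.

  Each potential child has its own memory slot. The slots of the new checkpoints request processors for the next round, and all other slots request none. By Fact~\ref{fact-alloc} the allocation takes linear work and time $O(\log(k+\log n))$. Each new checkpoint pays $O(k)$ for copying its set. Altogether a checkpoint of budget $j$ costs $O(\xi^{3j/4}(j+1)^{O(1)}W_\B(n))$. By Lemma~\ref{lem-kraft} the total work is
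  $O\bigl(\xi^kW_\B(n)\sum_j\xi^{-j/4}(j+1)^{O(1)}\bigr)=O(\xi^kW_\B(n))$. \qed
\end{proof}

\subsection{Interleaving Saves Rounds}

A smaller ground set lets us look further ahead, so we should kernelize at every checkpoint. A \emph{residual kernel} takes an instance and a set $P$ of budget~$j$. It returns an instance with parameter at most $j$ and length polynomial in $j$ that has a solution if, and only if, $P$ is contained in a solution. It is \emph{linear} if the new ground set has $O(j+1)$ elements. For a vertex deletion problem, we obtain a residual kernel by applying to $(G-P,j)$ any polynomial kernel that does not increase the parameter.

\begin{theorem}\label{thm-kernel}
  Let $\B$ be a sound $\xi$-rule and $\K$ a residual kernel for the same problem, both with polynomial work. Let $T$ bound their times on inputs of the length $k^{O(1)}$ produced by~$\K$, and let $k\ge2$. After one initial call of $\K$, the problem can be decided with work $O(\xi^k)$ in $O(\log^2k)$ rounds, each taking time $O(T+\log k)$. If $\K$ is linear, $O(\log k)$ rounds suffice.
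\end{theorem}
\begin{proof}
  Bound the size of the kernel's ground set by a regular function $s(j)=aj^c$ with integers $a$ and $c$, where $c=1$ in the linear case. At a checkpoint of budget $j$, apply $\K$ to get an instance with parameter $j'\le j$. Then look ahead by $\min(t_j,j')$ from the root of its search tree, as in Theorem~\ref{thm-pram}. Soundness ensures that the answer is preserved.

  The new checkpoints have budgets $j_1,j_2,\ldots<j-t_j$. Hence the interval argument of Theorem~\ref{thm-upper} still bounds the rounds by $O(1+R)$, and Lemma~\ref{lem-R} evaluates this. Lemma~\ref{lem-kraft} gives $\sum_i\xi^{j_i}\le\xi^{j'}\le\xi^j$. By induction, at most $\xi^{k-j}$ checkpoints have budget~$j$.

  A checkpoint of budget $j$ makes at most $\xi^{j/4}$ calls, each with work and output size polynomial in~$j$. We also charge it for the calls of $\K$ at the checkpoints it creates, whose inputs have length polynomial in~$j$. Its cost is then $O(\xi^{3j/4}(j+1)^{O(1)})$, and these costs sum to $O(\xi^k)$. \qed
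\end{proof}

A linear kernel thus gives as few rounds as the packing hypothesis of~\cite{BST19}, even if the rule never offers two disjoint structures.

\section{Lower Bounds for Shallow Search Trees}\label{sec-lower}

Blind guessing may seem crude. A sound rule gives useful advice on \emph{every} subset of a solution, and an algorithm might exploit this or concentrate its calls where they help most. We now show that neither idea leads to an asymptotic improvement.

Fix a vector $d=(d_1,\dots,d_m)$ with $m\ge2$. Let $\xi=\xi_d$, $\Delta=\max_ld_l$, and $\|d\|=\sum_ld_l$. A randomized black-box algorithm is \emph{correct for $s$} if, for every sound $\xi$-rule of scope $s$, it decides with error probability at most $1/3$ whether a solution exists.

\subsection{A Hard Rule}

Let $s$ be regular and $0<\gamma\le1/4$. Fix a constant $\ell^*\ge16$ with $\xi^{\gamma\ell^*}\ge\max(2\|d\|/\gamma,\,2^c)$. Let $j_0\ge\Delta$ be such that $\ell_j\ge\ell^*$ for all $j_0<j\le k$.

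The ground set consists of disjoint \emph{pools}. For each $j$ with $j_0<j\le k$ and each $l\le m$ there are $d_l$ pools of \emph{type} $(j,l)$, each of size
\[
  q_j=\bigl\lfloor\gamma\,(s(j)/j)^{1-\gamma}/\|d\|\bigr\rfloor\ge\xi^{(1-2\gamma)\ell_j}.
\]
Let $V_j$ be the union of the pools of types $(j,1),\dots,(j,m)$. Since $\sum_{i\le j}i^{\gamma-1}\le j^\gamma/\gamma$, we have
\begin{equation}\label{eq-pools}
  \sum_{i\le j}|V_i|\le s(j)^{1-\gamma}j^\gamma\le s(j).
\end{equation}

Let $\mathcal T$ be the tree whose root has budget $k$ and in which each node of budget $j>j_0$ has $m$ children, of budgets $j-d_1,\dots,j-d_m$. The remaining nodes are leaves. The edge from a node $v$ of budget $j$ to its $l$th child gets a \emph{label} $X_{v,l}$, which consists of one uniformly random element from each pool of type $(j,l)$. All these choices are independent. Let $P_v$ be the union of the labels on the path from the root to~$v$.

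The rule $\B_\bot$ answers a set $P$ by a \emph{walk} from the root of~$\mathcal T$. At an inner node $v$ of budget $j$ it looks at $A=P\cap V_j$.
\begin{itemize}
\item If $A=X_{v,l}$ for some $l$, the walk moves to the $l$th child.
\item If $A=\emptyset$, the answer is $\{X_{v,1},\dots,X_{v,m}\}$.
\item If $\emptyset\ne A\subsetneq X_{v,l}$ for some $l$, the only branch is the singleton of the first element of $X_{v,l}\setminus A$.
\item Otherwise the answer is ``no.''
\end{itemize}
If the walk reaches a leaf, the answer is also ``no.'' For a leaf $z$, the rule $\B_z$ agrees with $\B_\bot$ except that $\B_z(P_z)$ is ``yes.''

These are $\xi$-rules, as their only branching vectors are $d$ and $(1)$. Their search tree is~$\mathcal T$. By~\eqref{eq-pools} they have scope $s$, with sets $U(P)=\bigcup_{i\le k-|P|}V_i$ that depend on neither the labels nor~$z$. The rule $\B_\bot$ is sound for the empty family of solutions. The rule $\B_z$ is sound for $\{P_z\}$: the walk of a set $P\subsetneq P_z$ follows the path to $z$ and stops at an inner node by the second or third case, where it returns a branch contained in~$P_z$.

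An algorithm can afford to guess about $k/\ell_k$ label elements in a row anywhere in the tree. A union bound over all calls would therefore give only about $\ell_k$ rounds. We instead follow one random path, which at budget $j$ receives on average only a $\xi^{j-k}$ fraction of the calls. For $y\ge0$ put
\[
  u_j=\Delta+\Bigl\lceil\frac{j+y}{(1-3\gamma)\ell_j}\Bigr\rceil .
\]
Let $b_0=k$, and let $b_{i+1}=b_i-u_{b_i}$ as long as $b_i\ge2j_0$ and $u_{b_i}\le b_i/2$. Let $b_r$ be the last number defined.

\begin{lemma}\label{lem-lower}
  An algorithm that is correct for $s$ and makes at most $\xi^{k+y}/4$ calls needs more than $r$ rounds.
\end{lemma}
\begin{proof}
  Without any call, $\B_\bot$ and $\B_z$ cannot be told apart. So let $r\ge1$, which implies $b_r\ge j_0$, and suppose that $r$ rounds suffice. Fix the algorithm's coins and run it on $\B_\bot$ with random labels. Let $Q_i$ be the number of calls in round $i$, and let $N_i(v)$ be the number of those whose walk visits~$v$.

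  Fix a leaf $z$, and let $z_i$ be the first node of budget at most $b_i$ on the path to~$z$. Its budget exceeds $b_i-\Delta$. Let $E_i$ be the event that, for each $h\in\{1,\dots,i\}$, no call of round $h$ visits~$z_h$. Under $E_i$, no call of the first $i$ rounds visits~$z_i$.

  For $1\le i\le r$ write $b=b_{i-1}$ and condition on all labels outside the subtree of~$z_{i-1}$. For every set $P$, these labels determine which of $z_0,\dots,z_{i-1}$ its walk visits. If the walk avoids $z_{i-1}$, they also determine the answer. By induction over the rounds, they determine whether $E_{i-1}$ holds and, if it does, all calls of round~$i$.

  Consider such a call $P$ that visits $z_{i-1}$. The labels between $z_{i-1}$ and $z_i$ contain at least $u_b-\Delta$ elements, and these are still independent and uniform. They come from pools in sets $V_j$ with $b/2\le b_i<j\le b$. By~\eqref{eq-slow} and the choice of $\ell^*$ we have $\ell_j\ge(1-\gamma)\ell_b$, so $q_j\ge\xi^{(1-3\gamma)\ell_b}$. The walk reaches $z_i$ only if $P$ meets each of these pools in exactly the chosen element. This has probability at most $\xi^{-(1-3\gamma)\ell_b(u_b-\Delta)}\le\xi^{-b-y}$. Hence
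  \begin{equation}\label{eq-step}
    \Pr[E_{i-1}\setminus E_i]\le\xi^{-b-y}\;\mathbb E[N_i(z_{i-1})].
  \end{equation}

  Now choose $z$ at random, independently of the labels, by descending to the $l$th child with probability $\xi^{-d_l}$. The run on $\B_\bot$ does not depend on~$z$. Each possible value of $z_{i-1}$ has probability at most $\xi^{b-k}$. These values form an antichain, so each walk visits at most one of them. Averaging~\eqref{eq-step} over $z$ thus gives the bound $\xi^{-k-y}\,\mathbb E[Q_i]$. Summing over $i$, we see that $E_r$ fails with probability at most $1/4$.

  If $E_r$ holds, then $P_z$ is never submitted, and the runs on $\B_\bot$ and $\B_z$ coincide. Averaged over coins, labels, and $z$, the algorithm therefore accepts $\B_z$ with probability at most $1/3+1/4<2/3$, a contradiction. \qed
\end{proof}

\subsection{The Trade-Off Between Rounds and Calls}

\begin{theorem}\label{thm-lower}
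  There is a constant $a=a(d,c)$ with the following property. Let $s$ be regular with $s(j)\ge aj$ for all $j\le k$, and let $x\ge0$. Every black-box algorithm that is correct for $s$ and makes $O(\xi^{k+x})$ calls needs $\Omega(1+R)$ rounds.
\end{theorem}
\begin{proof}
  Apply Lemma~\ref{lem-lower} with $\gamma=1/4$, $a=\xi^{\ell^*}$, $j_0=\Delta$, and $y=x+O(1)$. It remains to show that $R=O(r+1)$. We have $u_j=O(\sigma_j)$, so by~\eqref{eq-slow} each of the $r$ intervals $(b_{i+1},b_i]$ has mass $O(1)$.

  For $j=b_r$ we have either $j<2\Delta$ or $j/2<u_j\le\Delta+1+j/4+4y/\ell_j$, where we used $\ell_j\ge16$. Thus $j=O(1)$ or $j\ell_j=O(x)$. In the first case $\{1,\dots,j\}$ has mass $O(1)$. In the second case its mass is at most
  \[
    \frac1x\sum_{i\le j}\ell_i\le\frac1x\sum_{i\le j}\bigl(\ell_j+c\log_\xi(j/i)\bigr)=O(j\ell_j/x),
  \]
  which is again $O(1)$. \qed
\end{proof}

Together with Theorem~\ref{thm-upper} this determines the trade-off. For example, let $n=k^2$. By Lemma~\ref{lem-R}, even $\xi^{k+k^{0.99}}$ calls still require $\Theta(\log^2k)$ rounds, while $\xi^{1.01k}$ calls bring the number down to $\Theta(\log k)$.

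\subsection{The Leading Constant}

When the strides are long but still small compared with the budget, the two arguments lose almost nothing.

\begin{theorem}\label{thm-sharp}
  Let $k\to\infty$, and consider one of the following cases:
  \begin{enumerate}
  \item $s\equiv n$, $n/k\to\infty$, $\log n=k^{o(1)}$, and $R_0=\ln k\cdot\log_\xi(n/\sqrt k)$;
  \item $s(j)=aj^c$ for constants $a\ge\xi$ and $c>1$, and $R_0=\frac{c-1}2\ln k\cdot\log_\xi k$.
  \end{enumerate}
  Fix $\eta>0$. For large $k$, the search tree of every $\xi$-rule of scope $s$ can be explored with $O_\eta(\xi^k)$ calls in $(1+\eta)R_0$ rounds. Every black-box algorithm that is correct for $s$ and makes at most $\xi^{k+k^{o(1)}}$ calls needs at least $(1-\eta)R_0$ rounds.
\end{theorem}
\begin{proof}
  Define masses with $x=0$. Fix a small $\gamma$ and then a much smaller $\beta>0$. Uniformly for $j\ge k^\beta$ we have $\ell_j\to\infty$ and $\ell_j=o(j)$. Hence $\sigma_j=(1+o(1))j/\ell_j$, $\sigma_j\to\infty$, and $\sigma_j=o(j)$. By~\eqref{eq-slow}, an interval with upper end $j\ge k^\beta$ and length $(\theta+o(1))\sigma_j$, for a constant $\theta$, has mass $\theta+o(1)$.

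  In both cases $\sum_{j\le k}\ell_j/j=(1+o(1))R_0$, and the terms with $j<k^\beta$ contribute at most $(2\beta+o(1))R_0$. So the budgets below $k^\beta$ have mass at most $3\beta R_0$, the others have mass at least $(1-3\beta)R_0$, and $R\le(1+o(1))R_0$.

  For the upper bound, consider the disjoint intervals from the proof of Theorem~\ref{thm-upper}. One with upper end $j\ge k^\beta$ has length at least $((1-\gamma)^2-o(1))\sigma_j$ by Lemma~\ref{lem-stride}, and thus mass at least $1-2\gamma$. There are at most $R/(1-2\gamma)$ of these. There are $O_\gamma(\beta R_0)$ others, which is at most $\gamma R_0$ by the choice of~$\beta$.

  For the lower bound, apply Lemma~\ref{lem-lower} with $y=k^{o(1)}$. In both cases a constant $j_0$ is admissible. For $j\ge k^\beta$ we have $u_j=(1+o(1))\sigma_j/(1-3\gamma)=o(j)$. The sequence $(b_i)$ therefore continues until it falls below $k^\beta$, and each step up to that point covers mass $(1+o(1))/(1-3\gamma)$. This gives $r\ge(1-3\gamma-o(1))(1-3\beta)R_0$. Both claims follow for small enough~$\gamma$. \qed
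\end{proof}

\section{Applications}\label{sec-apps}

We apply Theorem~\ref{thm-pram} to three standard search trees whose rules do not come with a packing guarantee. All algorithms in this section are deterministic, and we assume $2\le k\le n$.

\begin{corollary}
  Fix $p\ge2$. Given a \textsc{cnf} formula of length $n$ with at most $p$ positive literals per clause, we can decide whether it has a model with at most $k$ true variables with work $O(p^kn)$ in time $O(\log^2n\log k)$.
\end{corollary}
\begin{proof}
  Let $P$ be the set of true variables. Answer ``yes'' if $P$ is a model, and otherwise branch on the positive literals of the first violated clause. The negated variables of this clause lie in $P$, so every model containing $P$ contains one of the branches. This is a sound $p$-rule with linear work and logarithmic time. \qed
\end{proof}

The ground set need not consist of solution elements. It may consist of arbitrary \emph{decisions}, provided that the state of the algorithm can be recomputed quickly from the set of decisions made. The next two results use this, together with a recent theorem.

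\begin{fact}[\cite{CGGRT26}, see also~\cite{KS26}]\label{fact-nc}
  The existence of a perfect matching in a bipartite graph can be decided in polylogarithmic time with polynomial work. By the standard reductions, the same bounds hold for the size of a maximum bipartite matching and of a minimum edge cut between two vertex sets in an unweighted graph.
\end{fact}

For an edge cut $C$ between disjoint vertex sets $S$ and $T$ of an undirected graph $G$, let $R_C$ be the set of vertices reachable from $S$ in $G-C$. The cut is \emph{important} if it is inclusion-minimal and no cut $C'$ with $|C'|\le|C|$ has $R_{C'}\supsetneq R_C$. We recast the usual enumeration algorithm~\cite[Chapter~8]{Cyg15} as a rule.

\begin{corollary}
  The important cuts of size at most $k$ can be listed, possibly with repetitions, with work $4^kn^{O(1)}$ in time $\log^{O(1)}n$.
\end{corollary}
\begin{proof}
  We use the parameter $2k$. A set $P=C\cup Z$ consists of edges $C$ and vertices~$Z$. Let $\lambda(P)$ be the minimum size of a cut between $S\cup Z$ and $T$ in $G-C$, or $\infty$ if $Z$ meets~$T$. Answer ``no'' if $|C|+\lambda(P)>k$, and otherwise ``yes'' if $\lambda(P)=0$. In the remaining case let $A=\{v:\lambda(P\cup\{v\})=\lambda(P)\}$. By submodularity, $A$ is the largest source side of a minimum cut. Take the first edge $e=uv$ of $G-C$ with $u\in A$ and $v\notin A$, and return $\{\{e\},\{v\}\}$. This is a $2$-rule, and Fact~\ref{fact-nc} implements it. Both branches increase $2|C|+\lambda(P)$, so $|P|\le2|C|+\lambda(P)$ after any sequence of branchings.

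  Let $C^*$ be an important cut of size at most $k$, and write $\partial A$ for the set of edges leaving $A$ in~$G$. Minimality gives $C^*=\partial R_{C^*}$. Choose a maximal set $A^*\supseteq R_{C^*}$ that avoids $T$ and has $|\partial A^*|\le|C^*|$. By importance, the cut $\partial A^*$ has reachable set exactly $R_{C^*}$, so $\partial A^*=C^*$. Call $P$ \emph{good} if $C\subseteq C^*$ and $Z\subseteq A^*$. Good sets satisfy $|C|+\lambda(P)\le k$, so those obtained by branching stay within the budget~$2k$.

  Suppose that the rule branches on a good set, and let $f$ be the cut function of $G-C$. Then
  \[
    f(A^*\cup A)\le f(A^*)+f(A)-f(A^*\cap A)\le f(A^*)=|C^*|-|C|.
  \]
  So $|\partial(A^*\cup A)|\le|C^*|$, and maximality gives $A\subseteq A^*$. Hence $e\in C^*$ or $v\in A^*$, and one child is good. We thus reach a good yes-leaf. There $C\subseteq C^*$ is a cut, so $C=C^*$.

  By Theorem~\ref{thm-pram} we can list all yes-leaves. We keep a cut $C$ if it is minimal and, for each neighbor $v\notin T$ of $R_C$, every cut between $R_C\cup\{v\}$ and $T$ is larger than~$C$. These are exactly the important cuts, and Fact~\ref{fact-nc} implements the test. \qed
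\end{proof}

Finally, we treat the basic branching above the linear program for vertex cover~\cite[Chapter~3]{Cyg15}. Let $\lp(G)$ be the fractional vertex cover number.

\begin{corollary}
  With work $4^kn^{O(1)}$ and in time $\log^{O(1)}n$ we can decide whether $G$ has a vertex cover of size at most $\lp(G)+k$, and whether $G$ has an odd cycle transversal of size at most~$k$.
\end{corollary}
\begin{proof}
  We use the ground set $V(G)\times\{0,1\}$ and the parameter~$2k$. Let $\lp(P)$ be the optimum of the linear program when $v$ is fixed to $b$ for all $(v,b)\in P$, or $\infty$ if this is infeasible. After deleting the fixed vertices and the neighbors of those fixed to~$0$, this is an ordinary vertex cover program. It therefore has a half-integral optimum, whose value can be computed by bipartite matching~\cite{NT75}. Answer ``no'' if $\lp(P)>\lp(G)+k$. Otherwise branch on the first vertex for which both ways of fixing it increase $\lp(P)$, and answer ``yes'' if there is none. Each step adds at least $1/2$, so following a small enough vertex cover leads to a yes-leaf within $2k$ steps.

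  Conversely, at a yes-leaf take a half-integral optimum $f$ whose set $I$ of integral coordinates is largest. Suppose that $v\notin I$. Some half-integral optimum $g$ is integral at~$v$. Every edge with exactly one end in $I$ has $f$-value $1$ at that end. Hence the vector that equals $(f+g)/2$ on $I$ and $f$ elsewhere is feasible, which gives $\sum_Ig\ge\sum_If$. The vector that equals $f$ on $I$ and $g$ elsewhere is then feasible and optimal, and it has more integral coordinates. This is impossible, so $f$ is a vertex cover of the required size. Theorem~\ref{thm-pram} and Fact~\ref{fact-nc} give the first claim.

  For the second claim, join two copies of $G$ by the matching between corresponding vertices. The resulting graph $H$ has $\lp(H)=|V(G)|$. It has a vertex cover of size $|V(G)|+k$ if, and only if, $G$ has two disjoint independent sets that together miss at most $k$ vertices. \qed
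\end{proof}

\section{Conclusion and Outlook}

Every local branching rule can be run in polylogarithmically many rounds within its sequential work bound, and for black-box algorithms formula~\eqref{eq-R} says how many. The gain appears when $k$ is much larger than $\log n$ or when a kernel is available. Our lower bounds do not exclude faster algorithms that inspect a specific problem.

Three questions remain. We do not know the leading constant for linear scopes. For odd cycle transversal, work $2.3146^kn^{O(1)}$ is possible sequentially~\cite{LNRRS14}, but that algorithm interleaves long sequences of reductions that use no budget, and we do not know how to match it in polylogarithmic time. Lastly, search trees are often much smaller than $\xi^k$ in practice, and it would be useful to know for which of them few rounds are compatible with work proportional to their actual size.

\end{document}
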